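\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title{Semantic Private Information Retrieval with Many Independent Requests:\\ The Vanishing-Outage Capacity to Within 1.5\%}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
In semantic private information retrieval (PIR), $K$ messages with lengths $L_k$ and priors $p_k$ are replicated at $N$ databases, any $T<N$ of which may collude. For one request that must always succeed, the optimal download is known not to depend on the priors. We show that it does depend on them when many independent requests, each to its own set of $K$ messages, are served together in one round. Privacy of the whole request sequence remains perfect, and retrieval may fail with vanishing probability. Let $\rho=T/N$, and let $\psi(p)=p(1-\rho^{1/p})/(1-\rho)$ for $p\le\frac12$ and $\psi(p)=p+\rho(1-p)$ otherwise. For long messages, the optimal download per request is at most $\sum_kL_k\psi(p_k)$, and it is within a factor $1.015$ of this value for all parameters. The formula is exact if and only if every prior is the reciprocal of an integer or is at least $\frac12$. Joint retrieval strictly beats the single-request capacity unless the priors are uniform and the lengths are equal. Even for equal lengths, the gain is unbounded when $T=N-1$ grows. Our lower bound holds for nonlinear schemes, tolerates leakage that is sublinear in the number of requests, and comes with an exponential strong converse for the outage probability. The same bounds apply to a single catalog under heavy Poisson traffic.
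\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ replicated databases while hiding which one it is. Sun and Jafar found the optimal download for long messages of equal length, first without collusion \cite{SJ} and then when any $T$ databases may collude \cite{SJT}. With $\rho=T/N$, it is $1+\rho+\dots+\rho^{K-1}$ times the message length. Vithana, Banawan and Ulukus \cite{VBU} introduced semantic PIR, where the messages have lengths $L_1\ge\dots\ge L_K$ and priors $p_1,\dots,p_K$, and asked whether these can be exploited. Their result, extended to collusion in \cite{NAU}, is that the capacity equals $\E[L]/D_1$, where
\begin{align}\label{eq:D1}
\E[L]=\sum_{k=1}^Kp_kL_k,\qquad D_1=L_1+\rho L_2+\dots+\rho^{K-1}L_K .
\end{align}

The priors do not appear in $D_1$. They change how many useful bits the user receives on average, but they never save a downloaded bit. In particular, \cite{VBU} concludes that priors cannot improve the rate when the lengths are equal. Source coding behaves in a similar way. A fixed-length code that never fails needs $\log K$ bits per symbol, whatever the distribution. The distribution matters once many symbols are encoded together and atypical sequences are given up. This suggests asking what popularity is worth in PIR when many requests are served together, for example by a proxy that acts for a population of users.

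In this paper, we answer this question to within $1.5\%$ for all parameters, and exactly for an infinite family of priors that includes all uniform and all dyadic ones. We take $m$ independent instances of semantic PIR, keep perfect privacy for the entire request sequence, and allow an outage probability that vanishes as $m\to\infty$. The answer has a simple form: \emph{a message with prior $p$ costs about what it would cost in a classical PIR system with $1/p$ messages}. This parallels the passage from $\log K$ to $\E[\log(1/p)]$ in source coding.

Our results imply the following. 1) Every non-uniform prior strictly increases the capacity, also for equal lengths. 2) With uniform priors, the penalty for unequal lengths disappears completely. 3) When all but one of the databases may collude, Zipf priors with exponent $\nu>1$ on $N$ equal-length messages reduce the download from order $N$ to order $N^{1/\nu}$, and we find the leading constant. 4) Our lower bound persists if the databases may learn $o(m)$ bits about the requests. Below that bound, a perfectly private scheme succeeds with exponentially small probability. For priors outside the exact family, we do not determine the capacity exactly at fixed $N$ and $T$. We prove that it is then strictly larger than our formula gives, by at most $1.5\%$.

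Two lines of work are closest to ours. The first is multi-message PIR, where the user wants $P$ out of $G$ messages of equal length. Banawan and Ulukus \cite{BU} found its capacity for $T=1$ when $P\ge G/2$ or $P$ divides $G$, and gave close bounds otherwise. Zhang and Ge \cite{ZG} treated collusion for $P\ge G/2$. Improved schemes and restricted demand families appear in \cite{HWS,IH}. These works have no priors and no outage. Our building blocks come from them, and our exact cases correspond to those of \cite{BU}. The second line is distributional PIR, due to Lehmkuhl, Henzinger and Corrigan-Gibbs \cite{LHC}. They exploit popularity by keeping full privacy and relaxing correctness, as we do, in order to reduce the running time of PIR. Probabilistic batch codes \cite{ACLS} also allow a small failure probability, and \cite{GH} studies popularity for a single database with side information. What we add is the information-theoretic limit on the download as a function of the priors and lengths. The main step is a converse showing that coding jointly across messages of different popularity gains at most $1.5\%$ over treating each popularity level separately.

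\section{Problem Formulation}\label{sec:model}

There are $N$ databases, any $T$ of which may collude, where $1\le T<N$ and $\rho=T/N$. Each stores a \emph{library} $W=(W_1,\dots,W_M)$ of independent uniform binary files. File $f$ has $\ell_f$ bits. For $S\subseteq[M]$, write $W_S=(W_f)_{f\in S}$ and $\ell(S)=\sum_{f\in S}\ell_f$.

The user wants the files in a random set $\Theta\subseteq[M]$. The files are partitioned into \emph{groups}. The set $\Theta$ contains at most one file from each group, and its intersections with different groups are independent. The lengths, the groups and the popularities $\pi_f=\Pr(f\in\Theta)>0$ are public. We put
\begin{align}
\mu=\sum_f\pi_f\ell_f,\qquad \lmax=\max_f\ell_f,\qquad B=\mu/\lmax .
\end{align}
The \emph{load} $B$ is the expected size of the demand in units of the longest file.

Our main case is the \emph{$m$-fold semantic problem}. It has $m$ groups of $K$ files. In each group, file $k$ has length $\alpha L_k$ and popularity $p_k>0$. Here $L_1\ge\dots\ge L_K$ and $\alpha$ are positive integers and $\sum_kp_k=1$, so that $B=m\E[L]/L_1$. A second case is a \emph{single catalog} that receives a Poisson number of independent requests, with mean $m$ and distribution $(p_f)$. Then each file is its own group and $\pi_f=1-e^{-mp_f}$.

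A scheme has one round. The user draws queries $Q=(Q_1,\dots,Q_N)$ from a finite set, with a distribution that depends on $\Theta$. The pair $(\Theta,Q)$ is independent of $W$. Database $n$ returns a binary string $A_n$, which is an arbitrary function of $(Q_n,W)$ and whose length is determined by $Q_n$. Let $A=(A_1,\dots,A_N)$. The download $D=D(Q)$ is the total length of the answers.

\textbf{Correctness:} For a demand $\theta$ and queries $q$, the user's residual uncertainty is
\begin{align}
\xi(\theta,q)=H(W_\theta\mid A,Q=q).
\end{align}
Retrieval \emph{succeeds} if $\xi(\Theta,Q)=0$. Otherwise there is an \emph{outage}.

\textbf{Privacy:} The \emph{leakage} of a scheme is
\begin{align}
\lambda=\max_{\cT\subseteq[N],\,|\cT|=T}I(\Theta;Q_\cT).
\end{align}
The scheme is \emph{perfectly private} if $\lambda=0$. This protects the whole demand, including demands that cause an outage. Entropies of files and answers are in bits. Leakage, divergences and the binary entropy function $h$ are in nats.

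A number $d$ is achievable if there are perfectly private schemes for the $m$-fold semantic problem, $m=1,2,\dots$, with arbitrary scales $\alpha_m$, whose outage probabilities tend to zero and which satisfy $\limsup_m\E[D]/(m\alpha_m)\le d$. Let $D^*$ be the infimum of the achievable numbers. The \emph{vanishing-outage capacity} is $C^*=\E[L]/D^*$.

\section{Main Results and Discussions}

For $0<p\le1$, define
\begin{gather}
\varphi(p)=(1-\rho)\sum_{j\ge1}\rho^{j-1}\min\{1,jp\},\qquad
\psi_0(p)=p\,\frac{1-\rho^{1/p}}{1-\rho},\\
\psi(p)=\begin{cases}\psi_0(p),&p\le\frac12,\\ p+\rho(1-p),&p\ge\frac12 .\end{cases}
\end{gather}
Let $\mathcal P=\{\frac13,\frac14,\frac15,\dots\}\cup[\frac12,1]$.

\begin{theorem}\label{thm:main}
For all $1\le T<N$, all lengths and all positive priors,
\begin{align}\label{eq:main}
\sum_{k=1}^KL_k\varphi(p_k)\;\le\;D^*\;\le\;\sum_{k=1}^KL_k\psi(p_k)\;\le\;1.015\sum_{k=1}^KL_k\varphi(p_k).
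\end{align}
Moreover, the equality
\begin{align}\label{eq:cap}
C^*=\frac{\sum_kp_kL_k}{\sum_k\psi(p_k)L_k}
\end{align}
holds if and only if $p_k\in\mathcal P$ for every $k$.
\end{theorem}

Theorem~\ref{thm:main} rests on two non-asymptotic results, which hold for every library of Section~\ref{sec:model}. Write
\begin{align}
\Phi=\sum_f\ell_f\varphi(\pi_f),\qquad\Psi=\sum_f\ell_f\psi(\pi_f).
\end{align}

\begin{theorem}\label{thm:ach}
For every $\eta>0$ there are positive integers $c$ and $\Lambda$, depending only on $(N,T,\eta)$, with the following property. Every library whose file lengths are multiples of $\Lambda$ has a perfectly private scheme with a fixed download $D\le(1+\eta)\Psi+c\,\lmax$ and outage probability at most $e^{-B/c}$.
\end{theorem}

\begin{theorem}\label{thm:conv}
Consider any scheme, with leakage $\lambda$. Let $\cE$ be an event determined by $(\Theta,Q)$, with probability $\sigma>0$, and let $\kappa=(\lambda+h(\sigma))/\sigma$. Then
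\begin{align}\label{eq:conv}
\E[D\mid\cE]\;\ge\;\Phi-\frac{\E[\xi(\Theta,Q)\mid\cE]}{1-\rho}-\frac{6\mu}{(1-\rho)^2}\sqrt{\frac{\kappa}{B}} .
\end{align}
\end{theorem}

We prove Theorem~\ref{thm:ach} in Section~\ref{sec:ach} and Theorem~\ref{thm:conv} in Section~\ref{sec:conv}. The next lemma compares the two bounds.

\begin{lemma}\label{lem:fun}
Let $a=\ln(1/\rho)$.
\begin{enumerate}
\item $\psi_0$ is strictly increasing and strictly concave, and $\psi(p)/p$ is decreasing.
\item $p\le\varphi(p)\le\psi(p)\le\psi_0(p)\le\min\{1,p/(1-\rho)\}$, and $\varphi=\psi$ on $\mathcal P$.
\item $\psi\le1.015\,\varphi$ and $\psi_0\le(1+a/8)\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $z(x)=(1-\rho^x)/(1-\rho)$ is increasing and strictly concave, with $z(0)=0$ and $z(1)=1$. We have $\psi_0(p)=p\,z(1/p)$ and $\psi_0''(p)=z''(1/p)/p^3$. Since $z(x)/x$ is strictly decreasing, part 1 and the upper bounds on $\psi_0$ in part 2 follow.

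Write $1/p=k+x$, with $k$ an integer and $0\le x<1$. Summation by parts gives
\begin{align}
\varphi(p)=p\,(1+\dots+\rho^{k-1}+x\rho^k),\qquad \psi_0(p)-\varphi(p)=p\rho^k(z(x)-x)\ge0 .
\end{align}
For $k=1$ the first expression is $p+\rho(1-p)$. This completes part 2.

Hoeffding's lemma for a Bernoulli variable with mean $z=z(x)$ gives
\[
e^{-ax}=1-z+ze^{-a}\le e^{-az+a^2/8}.
\]
Hence $z(x)-x\le a/8$, and so $\psi_0\le(1+a/8)\varphi$. For $k\ge2$,
\begin{align}
\frac{\psi(p)-\varphi(p)}{\varphi(p)}\le\frac{\rho^2a}{8(1+\rho)}=\frac{a}{8(e^{2a}+e^a)}\le\frac1{68}<0.015 .
\end{align}
Here we used $e^{2a}+e^a\ge3\cdot2^{-2/3}e^{5a/3}\ge8.5a$, which follows from the AM--GM inequality and $e^y\ge ey$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the $m$-fold problem, $B\to\infty$ and $\lmax=o(m\alpha)$. Theorem~\ref{thm:ach} with $\alpha=\Lambda$ and $\eta\to0$ gives the upper bound on $D^*$. For the lower bound, apply Theorem~\ref{thm:conv} with $\cE$ the event of success, and use $\E[D]\ge\sigma\E[D\mid\cE]$ and $\sigma\to1$. Lemma~\ref{lem:fun} gives the last inequality in \eqref{eq:main}, and gives \eqref{eq:cap} when all priors lie in $\mathcal P$. Section~\ref{sec:strict} shows that \eqref{eq:cap} fails otherwise.
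\end{proof}

\begin{remark}
Let $C_{\rm PIR}(j)=(1+\rho+\dots+\rho^{j-1})^{-1}$ be the classical capacity with $j$ messages. If every $1/p_k$ is an integer, then \eqref{eq:cap} reads
\begin{align}
\frac1{C^*}=\sum_{k=1}^K\frac{p_kL_k}{\E[L]}\cdot\frac1{C_{\rm PIR}(1/p_k)} .
\end{align}
In particular, uniform priors give $C^*=C_{\rm PIR}(K)$ for arbitrary lengths.
\end{remark}

\begin{corollary}[When Joint Retrieval Helps]\label{cor:gain}
We have $D^*\le D_1$, with equality if and only if the priors are uniform and the lengths are equal.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:fun}, $\sum_{k\le j}\psi_0(p_k)\le j\psi_0(1/j)=\sum_{k\le j}\rho^{k-1}$, with equality only if $p_1=\dots=p_j=1/j$. As all priors are positive, equality needs $j=K$. Multiply by $L_j-L_{j+1}$, where $L_{K+1}=0$, and sum over $j$. This gives $D^*\le\sum_kL_k\psi_0(p_k)\le D_1$. The last inequality is strict unless the priors are uniform and the lengths are equal. In that case \eqref{eq:cap} gives $D^*=D_1$.
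\end{proof}

\begin{remark}
An example in \cite{VBU} has $N=K=2$, $T=1$, lengths in the ratio $4:1$ and priors $(\frac45,\frac15)$. Its single-request capacity is $\frac{34}{45}\approx0.756$. Both priors lie in $\mathcal P$, and \eqref{eq:cap} gives $C^*=\frac{272}{319}\approx0.853$. With the same lengths and uniform priors, the capacity rises from $\frac59$ to $\frac23$.
\end{remark}

\begin{corollary}[Heavy Collusion]\label{cor:zipf}
As $T/N\to1$, we have $D^*=(1+o(1))\sum_kL_k\psi_0(p_k)$, uniformly over $K$, the lengths and the priors. In particular, let $T=N-1$, $K=N$, $L_k=1$ and $p_k\propto k^{-\nu}$ for a fixed $\nu>1$. Then, as $N\to\infty$,
\begin{align}
D^*\sim\frac{\Gamma(1/\nu)}{\nu-1}\left(\frac{N}{\zeta(\nu)}\right)^{1/\nu},\qquad\text{whereas}\qquad D_1\sim(1-e^{-1})N .
\end{align}
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:main} and Lemma~\ref{lem:fun}, since $a\to0$. For the second, put $b=(a\sum_{k\le N}k^{-\nu})^{1/\nu}$ and $y(x)=x^{-\nu}(1-e^{-x^\nu})$. Then $\psi_0(p_k)=Na\,y(kb)$. We have $Na\to1$, $b\sim(\zeta(\nu)/N)^{1/\nu}\to0$ and $Nb\to\infty$. The function $y$ is bounded, decreasing and integrable, so
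\[
b\sum_{k\le N}y(kb)\to\int_0^\infty y(x)\,dx=\frac{\nu}{\nu-1}\int_0^\infty e^{-x^\nu}dx=\frac{\Gamma(1/\nu)}{\nu-1}.
\]
Finally, $D_1=N(1-(1-1/N)^N)$.
\end{proof}

\begin{corollary}[Strong Converse and Weak Privacy]\label{cor:strong}
\leavevmode
\begin{enumerate}
\item Let $0<\gamma<1$. In any perfectly private scheme, the probability that retrieval succeeds with $D\le(1-\gamma)\Phi$ is at most $\exp\big(1-\gamma^2(1-\rho)^4B/36\big)$.
\item The lower bound in \eqref{eq:main} remains valid if leakage $\lambda=o(m)$ is allowed and the user need only decode with vanishing error probability, averaged over demands, queries and file contents.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, apply Theorem~\ref{thm:conv} to the event in question, and use $\Phi\ge\mu$ and $\kappa=h(\sigma)/\sigma\le1+\ln(1/\sigma)$. For part 2, let $\cE$ be the sure event. Then $\kappa=\lambda=o(B)$, and Fano's inequality gives $\E[\xi]=o(m\alpha_m)$.
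\end{proof}

\begin{remark}\label{rem:zero}
Some relaxation is necessary. With no outage and no leakage, every scheme for the $m$-fold problem has $\E[D]\ge m\alpha D_1$, as we show in Section~\ref{sec:conv}. Either relaxation is sufficient. In the scheme of Theorem~\ref{thm:ach}, the outage event depends only on $\Theta$, so the user may instead download the whole library when it occurs. The modified scheme never fails, and it reveals only whether that event occurred. In the $m$-fold problem, its leakage and its additional expected download are exponentially small in $m$.
\end{remark}

\begin{remark}
Theorems~\ref{thm:ach} and~\ref{thm:conv} place no limit on the number of files. For a single catalog with Poisson requests and suitably divisible lengths, they determine the optimal vanishing-outage download within a factor $1.015(1+\eta)+o(1)$ as $B\to\infty$, with $N$, $T$ and $\eta$ fixed. The required file length $\Lambda$ does not grow with the catalog or with the number of requests.
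\end{remark}

\section{Achievability Proof}\label{sec:ach}

We first give two \emph{block schemes}. Each retrieves any $P$ out of $G$ files of equal length, with no outage and with perfect privacy. The \emph{cost} of a block scheme is its download divided by the file length. We then combine block schemes to serve a general library. Symbols belong to a sufficiently large finite field $\F$ of characteristic two, and $\omega_1,\dots,\omega_N$ are distinct elements of $\F$.

Both block schemes hide the demand as in \cite{SJT}. For each file $f$, the user draws an independent, uniformly random invertible matrix $\mathbf U_f$. To obtain the symbol $v\mathbf U_fW_f$, the user sends the row vector $v\mathbf U_f$. If the vectors $v$ used for file $f$ at a coalition are linearly independent, then the coalition sees a uniformly random list of independent vectors, whatever those $v$ are.

\subsection{Block Scheme 1: At Most Half of the Files}\label{sec:s1}

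This scheme uses the sums of \cite{SJ,BU} and the MDS-coded interference of \cite{SJT}. Let $1\le P<G$, and let $x_1,\dots,x_G$ be positive rational numbers such that
\begin{align}\label{eq:clean}
x_s\ge\rho\sum_{i=0}^P\binom Pi x_{s+i},\qquad s=1,\dots,G-P .
\end{align}
For $T=1$ and with equality, this is the recursion of \cite{BU}. Define
\begin{align}
g(j)=\sum_{s=1}^G\left[\binom Gs-\binom{G-j}s\right]x_s .
\end{align}
After scaling, we may assume that the $x_s$ and $L_0=Ng(P)/P$ are integers. Each file has $L_0$ symbols. For a demand $\theta$ of size $P$, the scheme is as follows.

\begin{enumerate}
\item \textbf{Query structure:} For each nonempty $V\subseteq[G]$, each database returns $x_{|V|}$ sums with support $V$. A sum with label $r$ has the form $\sum_{f\in V}v_{r,f}\mathbf U_fW_f$. The labels and supports do not depend on $\theta$.

At one database, $g(j)$ sums involve at least one of $j$ given files. The increment $g(j+1)-g(j)$ counts the sums that involve one given file and avoid $j$ others. Thus $g$ is concave, with $g(0)=0$.

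\item \textbf{Undesired files:} For a nonempty $\cI\subseteq[G]\setminus\theta$, consider the sums with $V\setminus\theta=\cI$. Each database has $y_\cI=\sum_i\binom Pix_{|\cI|+i}$ of them. Index the rows of an $Ny_\cI\times Ty_\cI$ Vandermonde matrix $\mathbf M_\cI$ by these sums. Any $Ty_\cI$ of its rows are independent.

For each $f\in\cI$, reserve $Ty_\cI$ coordinates of $\mathbf U_fW_f$, using disjoint coordinates for different $\cI$. Let $v_{r,f}$ equal row $r$ of $\mathbf M_\cI$ on these coordinates and zero elsewhere. There is enough room, because \eqref{eq:clean} and concavity give
\begin{align}\label{eq:room}
Tg(1)=\sum_{\cI\ni f}Ty_\cI\le N\sum_{\cI\ni f}x_{|\cI|}=N\big(g(P+1)-g(P)\big)\le L_0 .
\end{align}

\item \textbf{Desired files:} Choose the vectors $v_{r,f}$, $f\in\theta$, to satisfy two conditions.
\begin{enumerate}
\item[(a)] For each $f\in\theta$, the $Tg(1)$ vectors at any $T$ databases are independent.
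\item[(b)] The desired parts of the $Ng(P)=PL_0$ sums that involve a desired file form an invertible system in the $PL_0$ desired symbols.
\end{enumerate}
To see that this is possible, regard the entries as indeterminates. By \eqref{eq:room}, each instance of (a) follows from the nonvanishing of a nonzero minor. In the matrix of (b), a set of columns that comes from exactly $j$ files has at most $jL_0$ members and meets $Ng(j)\ge jL_0$ rows. By Hall's theorem, the determinant is a nonzero polynomial. Over a large field, these finitely many polynomials can be made nonzero at the same time.
\end{enumerate}

\subsubsection{Correctness and Cost of Block Scheme 1}

The undesired parts of the sums with $V\setminus\theta=\cI$ form the vector $\mathbf M_\cI X_\cI$, where $X_\cI$ is the sum over $f\in\cI$ of the reserved subvectors. By \eqref{eq:clean}, $Nx_{|\cI|}\ge Ty_\cI$ of these sums contain no desired file. They determine $X_\cI$. The user cancels all interference and decodes by (b). The cost is
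\begin{align}\label{eq:cost}
\frac{Ng(G)}{L_0}=P\,\frac{g(G)}{g(P)} .
\end{align}

Now take $x_s=\beta^s(1-\beta)^{G-s}$, with $\beta\in(0,1)$ rational. Then \eqref{eq:clean} reduces to $(1-\beta)^P\ge\rho$, and $g(j)=1-(1-\beta)^j$. As $(1-\beta)^P$ decreases to $\rho$, the cost tends to $G\psi_0(P/G)$.

\subsubsection{Proof of Privacy}

Fix $T$ databases. For a desired file, their vectors are independent by (a). For an undesired file $f$, they hold $Ty_\cI$ rows of $\mathbf M_\cI$ for each $\cI\ni f$, on disjoint coordinates. These are independent as well. Thus, independently for each file, the coalition sees a uniformly random list of $Tg(1)$ independent vectors. This distribution does not depend on $\theta$.

\subsection{Block Scheme 2: More Than Half of the Files}

This scheme attains the rate of \cite{BU,ZG}, and we include it for completeness. Each file has $N$ symbols. Database $n$ is asked to compute $v_{n,f}\mathbf U_fW_f$ for every $f$. For a desired file, $v_{n,f}$ is the $n$th unit vector. For an undesired file, it is $(1,\omega_n,\dots,\omega_n^{T-1},0,\dots,0)$. Databases $1,\dots,T$ return all $G$ computed symbols. Each other database returns $P$ combinations of its symbols, given by a public $P\times G$ Vandermonde matrix.

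The first $T$ answers determine the undesired symbols at all databases. After cancelling them, the user solves for the $P$ desired symbols at each remaining database, and so recovers the desired files. Any $T$ of the vectors used for a file are independent, which gives privacy. The cost is
\begin{align}
\frac{TG+(N-T)P}{N}=P+\rho(G-P).
\end{align}
Together, the two block schemes achieve costs arbitrarily close to $G\psi(P/G)$ for every $1\le P\le G$.

\subsection{Example: $N=K=2$, $T=1$, Equal Lengths, Priors $(\frac23,\frac13)$}

Take $m=3$ groups $\{a_i,b_i\}$ of unit-length files, and consider a demand of the typical composition: two $a$-files and one $b$-file. Scheme 2 with $(G,P)=(3,2)$ retrieves the $a$-files at cost $\frac52$. Scheme 1 with $(G,P)=(3,1)$ and $x_1=x_2=x_3=1$ retrieves the $b$-file at cost $\frac74$. The total is $\frac{17}4$, against $\frac92$ for three separate retrievals. For large $m$, the demand is close to this composition with high probability. Accordingly, $C^*=\frac{12}{17}$, while the single-request capacity is $\frac23$.

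\subsection{The Scheme for a General Library}\label{sec:general}

We need a standard martingale estimate, which is used again in the converse. Call a set function $F$ \emph{regular} if $0\le F(S\cup\{f\})-F(S)\le\ell_f$ for all $S$ and $f$.

\begin{lemma}\label{lem:conc}
Let $F$ be regular. Let $S$ be a random set whose intersections with the groups are independent and have at most $j$ elements each. For $|t|\le1/(j\lmax)$,
\begin{align}
\ln\E\,e^{t(F(S)-\E F(S))}\le t^2j\lmax\,\E\ell(S).
\end{align}
\end{lemma}

\begin{proof}
Reveal the intersections one at a time. Fix the earlier ones, and let $S'$ be the next. By regularity and independence, the conditional mean of $F(S)$ is a constant plus a term $y(S')$ with $0\le y(S')\le\ell(S')\le j\lmax$. The martingale increment $y(S')-\E y(S')$ therefore has absolute value at most $j\lmax$ and variance at most $j\lmax\E\ell(S')$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, and multiply over the groups.
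\end{proof}

We now prove Theorem~\ref{thm:ach}. Let $\delta\le\frac12$ be the reciprocal of an integer, and let $G=\delta^{-6}$. We sort the files by popularity, as is done for caching in \cite{NM}.

\begin{enumerate}
\item \textbf{Classes:} Call $f$ \emph{rare} if $\pi_f\le\delta$, and let $\mu_0=\sum_{f\text{ rare}}\pi_f\ell_f$. Put every other file in the class $i$ for which $(i-1)\delta^2<\pi_f\le i\delta^2$. Let $P_i=\min\{G,(i+1)\delta^2G\}$.

For each $i\le\delta^{-2}$, fix a block scheme with parameters $(G,P_i)$ and cost at most $(1+\delta)G\psi(P_i/G)$. Use one field $\F$ for all of them. Let $\Lambda$ be a common multiple of their file lengths in bits and of $(N-T)\log_2|\F|$.

\item \textbf{Blocks:} Order each class by decreasing length and cut it into consecutive blocks of $G$ files. Complete the last block with all-zero files. Pad each file with zeros to the greatest length in its block. None of this depends on $\Theta$.

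\item \textbf{Block retrieval:} In each block of class $i$, select the $P_i$ longest requested files. If fewer are requested, select all of them and add arbitrary files of the block. Retrieve the selected files by repeating the block scheme with fresh randomness.

\item \textbf{Overflow retrieval:} The \emph{overflow} consists of the requested files that are rare or were not selected. Let $Z(\Theta)$ be its total length, and let $Z_0$ be the least multiple of $\Lambda$ that is at least $\mu_0+2\delta\mu$. The user always retrieves exactly $Z_0$ further bits. These include the whole overflow if $Z(\Theta)\le Z_0$, and are arbitrary otherwise.

For this we use the Reed--Solomon scheme of \cite{FGHK}. View the library as one vector over $\F$, and draw independent uniform vectors $u_1,\dots,u_T$ of the same length. Database $n$ receives $\sum_{t=1}^T\omega_n^{t-1}u_t$, plus the unit vector of a wanted symbol if $n>T$. It returns the inner product with the library. The first $T$ answers determine all the masks, so $N$ downloaded symbols yield $N-T$ wanted ones. Any $T$ queries are independent and uniform.
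\end{enumerate}

\subsubsection{Download}

Within a class, the padded size of each block after the first is at most the unpadded size of the preceding block. Padding thus adds at most $G\lmax$ bits per class. For $f$ in class $i$, we have $\pi_f\le P_i/G\le(1+2\delta)\pi_f$. Since $\psi(p)/p$ is decreasing, $\psi(P_i/G)\le(1+2\delta)\psi(\pi_f)$. Using also $\psi\le1$, step 3 downloads at most
\begin{align}
(1+\delta)(1+2\delta)\sum_{f\text{ not rare}}\ell_f\psi(\pi_f)+2\delta^{-2}G\lmax .
\end{align}
A rare file satisfies $\pi_f/(1-\rho)\le\psi(\pi_f)/(1-\rho^{1/\delta})$. Since $\mu\le\Psi$ and $\Lambda\le\lmax$, step 4 downloads
\begin{align}
\frac{Z_0}{1-\rho}\le\frac1{1-\rho^{1/\delta}}\sum_{f\text{ rare}}\ell_f\psi(\pi_f)+\frac{2\delta\Psi+\lmax}{1-\rho}.
\end{align}
For $\delta$ small and $c$ large in terms of $\rho$ and $\eta$, the total is at most $(1+\eta)\Psi+c\lmax$.

\subsubsection{Outage Probability}

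The number of requested files in a block of class $i$ is a sum of independent Bernoulli variables, one for each group. Its mean is at most $i\delta^2G$ and its variance is at most $G$. By Chebyshev's inequality, it exceeds $P_i$ with probability at most $G/(\delta^2G)^2=\delta^2$. Every file that is not rare has $\delta^2\le\delta\pi_f$, so $\E Z(\Theta)\le\mu_0+\delta\mu$.

The function $Z$ is regular. Adding a rare file $f$ raises it by $\ell_f$. Adding any other file $f$ raises the requested length in its block by $\ell_f$, and raises the total length of the $P_i$ longest requested files by an amount in $[0,\ell_f]$. Lemma~\ref{lem:conc} with $j=1$ and $t=\delta/(2\lmax)$ now gives
\begin{align}
\Pr\big(Z(\Theta)>Z_0\big)\le e^{-t\delta\mu+t^2\lmax\mu}=e^{-\delta^2B/4}.
\end{align}

\subsubsection{Proof of Privacy}

The list of component schemes is fixed in advance. Given any demand, the components use independent randomness, and each shows any $T$ databases a distribution that does not depend on the demand. This also holds when $Z(\Theta)>Z_0$. Hence $\lambda=0$, which completes the proof of Theorem~\ref{thm:ach}.

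\subsection{A Strict Improvement for Priors Outside $\mathcal P$}\label{sec:strict}

Suppose that some $p=p_k$ lies outside $\mathcal P$, so that $p<\frac12$ and $1/p$ is not an integer. We perturb the weights of Block Scheme 1 to show that $D^*<\sum_kL_k\psi(p_k)$. Let $R=\psi(p)/p=(1-\rho^{1/p})/(1-\rho)$ and $u_0=\ln(1/\rho)/p$. Define polynomials $Y_d$ of degree $d$ by
\begin{align}
\sum_{d\ge0}Y_d(t)\frac{u^d}{d!}=\frac{e^{ut}}{1-\rho e^{pu}},\qquad\text{so that}\qquad Y_d(t)-\rho Y_d(t+p)=t^d .\label{eq:Y}
\end{align}
The real numbers $b_d=Y_d(1)-Y_d(0)-R\,(Y_d(1)-Y_d(1-p))$ satisfy
\begin{align}\label{eq:egf}
\sum_{d\ge0}b_d\frac{u^d}{d!}=\frac{e^u-1-Re^u(1-e^{-pu})}{1-\rho e^{pu}} .
\end{align}
The denominator has simple zeros at $u_0+2\pi\mathrm ij/p$, $j\in\mathbb Z$. At these points the numerator equals $e^{2\pi\mathrm ij/p}-1$. Thus \eqref{eq:egf} has no singularity on the real axis. It has a pole at $j=1$, so its radius of convergence is finite.

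Pringsheim's theorem \cite[Theorem IV.6]{FS} states that a power series with nonnegative coefficients and finite positive radius of convergence $r$ is singular at $u=r$. It follows that $b_d<0$ for some $d$. Since $b_0=0$, we have $d\ge1$. Fix such a $d$.

Let $G=m$ and $P=\lceil mp+m^{2/3}\rceil$, with $m$ large. Choose rational $\beta=\beta(m)$ such that $(1-\beta)^P\ge\rho$ and $(1-\beta)^P\to\rho$. Then $m\beta\to u_0$. Let $z_1,\dots,z_d$ be the rational solution of the triangular system
\begin{align}\label{eq:tri}
z_s-\rho\sum_{i=0}^{d-s}\binom Pi\frac{\binom ms}{\binom m{s+i}}z_{s+i}=\mathbf 1\{s=d\},\qquad s=1,\dots,d,
\end{align}
and let $z_s=0$ for $s>d$. The coefficients inside the sum tend to $\binom{s+i}ip^i$. By \eqref{eq:Y}, $z_s$ therefore tends to the coefficient of $t^s$ in $Y_d$. For a rational $\tau>0$, put
\begin{align}
x_s=\beta^s(1-\beta)^{m-s}+\tau z_s\Big/\binom ms .
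\end{align}
Both terms satisfy the linear inequalities \eqref{eq:clean}, the second by \eqref{eq:tri}. Also, $\binom ms\beta^s(1-\beta)^{m-s}\to e^{-u_0}u_0^s/s!>0$ for each $s\le d$. So for a small fixed $\tau$ and all large $m$, every $x_s$ is positive. As $m\to\infty$,
\begin{align}
g(m)&\to1-\rho^{1/p}+\tau\big(Y_d(1)-Y_d(0)\big),\\
g(P)&\to1-\rho+\tau\big(Y_d(1)-Y_d(1-p)\big),
\end{align}
and the second limit is positive for small $\tau$. Hence $g(m)-Rg(P)\to\tau b_d<0$. By \eqref{eq:cost}, the cost divided by $m$ tends to a limit strictly below $pR=\psi(p)$.

Use this block scheme for the $m$ files of type $k$, selecting exactly $P$ of them for every demand. By Chebyshev's inequality, the probability that more than $P$ are requested tends to zero. Serve the other files independently by Theorem~\ref{thm:ach} with a small $\eta$, and choose $\alpha_m$ to meet both divisibility requirements. This gives $D^*<\sum_kL_k\psi(p_k)$.

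\section{Converse Proof}\label{sec:conv}

The converses of \cite{SJ,SJT,VBU} pass through a sequence of demands and charge the $j$th one a fraction $\rho^{j-1}$ of the new data that it contains. References \cite{CWJ,IH} do the same for overlapping demands. Here the scheme may fail on any particular demand, so we need a random sequence in which each demand has the true distribution. We construct one that covers every file as quickly as its popularity permits. A change of measure, in the manner of \cite{TW}, then handles the leakage and the conditioning on $\cE$.

For queries $q$ and a set of files $S$, let
\begin{align}
w_q(S)=\binom NT^{-1}\sum_{|\cT|=T}H(A_\cT,W_S\mid Q=q).
\end{align}
The term for $\cT$ depends on $q$ only through $q_\cT$, and it is a regular function of $S$.

\begin{lemma}\label{lem:step}
For all $\theta$, $q$ and $S$,
\begin{align}
D(q)&\ge w_q(\theta)-\xi(\theta,q),\label{eq:first}\\
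w_q(S)&\ge(1-\rho)\ell(S)+\rho\big(w_q(S\cup\theta)-\xi(\theta,q)\big).\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Condition on $Q=q$ throughout. We have
\begin{align}\label{eq:dec}
H(A,W_S)\ge H(A,W_{S\cup\theta})-\xi(\theta,q)\ge w_q(S\cup\theta)-\xi(\theta,q).
\end{align}
With $S=\emptyset$ and $D(q)\ge H(A)$, this is \eqref{eq:first}. Han's inequality \cite[Section 17.6]{CT} states that the average of $H(A_\cT\mid W_S)$ over $|\cT|=T$ is at least $\rho H(A\mid W_S)$. That is, $w_q(S)-\ell(S)\ge\rho\,(H(A,W_S)-\ell(S))$. Substituting \eqref{eq:dec} gives \eqref{eq:step}.
\end{proof}

Lemma~\ref{lem:step} already proves the first claim of Remark~\ref{rem:zero}. Suppose that there is no outage and no leakage in the $m$-fold problem. For fixed $S$, the means of $D(Q)$ and $w_Q(S)$ are then unchanged by conditioning on the demand. Let $\theta_j$ request file $j$ in every group, let $S_j=\theta_1\cup\dots\cup\theta_j$, and let $V_j=\E w_Q(S_j)$. Conditioning on $\theta_1$ gives $\E[D]\ge V_1$. Conditioning on $\theta_{j+1}$ gives $V_j\ge(1-\rho)\ell(S_j)+\rho V_{j+1}$. Since $V_K=\ell(S_K)$, we obtain $\E[D]\ge m\alpha D_1$.

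These constant demands are atypical, and the next lemma supplies their replacement. Within one group, it is the randomized apportionment theorem of G\"olz, Peters and Procaccia \cite{GPP}. We include a short proof.

\begin{lemma}\label{lem:coupling}
For every $J$ there are jointly distributed demands $\Theta_1,\dots,\Theta_J$, each distributed as $\Theta$, such that the unions $S_j=\Theta_1\cup\dots\cup\Theta_j$ satisfy
\begin{align}\label{eq:cover}
\Pr(f\in S_j)=\min\{1,j\pi_f\}\qquad\text{for all $f$ and all $j\le J$.}
\end{align}
The intersections of $S_j$ with the groups are independent and have at most $j$ elements each.
\end{lemma}

\begin{proof}
We treat the groups independently. Add to a group a dummy file that stands for no request, so that its popularities sum to one. Consider the polytope of arrays $y_{j,f}\ge0$ with
\begin{align}
\sum_fy_{j,f}=1,\qquad\lfloor j\pi_f\rfloor\le\sum_{i\le j}y_{i,f}\le\lceil j\pi_f\rceil .
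\end{align}
These arrays are the flows of the following network. Source $j$ has unit supply and sends $y_{j,f}$ to node $(j,f)$. That node sends $\sum_{i\le j}y_{i,f}$ to node $(j+1,f)$, or to the sink if $j=J$. All supplies and arc bounds are integers, so the polytope has integral vertices.

The array $y_{j,f}=\pi_f$ is feasible, so it is the mean of a random vertex. A vertex selects one file for each $j$, and we let this be the choice of $\Theta_j$. It has the required distribution. The number of times that $f$ is selected in the first $j$ steps has mean $j\pi_f$. It is at most one if $j\pi_f\le1$, and at least one if $j\pi_f\ge1$. This proves \eqref{eq:cover}.
\end{proof}

We now prove Theorem~\ref{thm:conv}. If $\kappa>B$, the right side of \eqref{eq:conv} is negative, because $\Phi\le\mu/(1-\rho)$. So assume that $\kappa\le B$, and put
\[
\Delta=2\mu\sqrt{\kappa/B},\qquad\bar\xi=\E[\xi(\Theta,Q)\mid\cE].
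\]

\textbf{Conditioning on $\cE$:} Let $\mathsf P$ be the distribution of $(\Theta,Q)$, and let $\widetilde{\mathsf P}$ and $\widehat{\mathsf P}$ be its conditional versions given $\cE$ and given its complement. Fix $\cT$, and let $\mathsf R=\mathsf P_\Theta\times\mathsf P_{Q_\cT}$. Then
\[
\sigma\,\KL(\widetilde{\mathsf P}_{\Theta,Q_\cT}\|\mathsf R)+(1-\sigma)\KL(\widehat{\mathsf P}_{\Theta,Q_\cT}\|\mathsf R)
=I(\Theta;Q_\cT)+I(\mathbf 1_\cE;\Theta,Q_\cT)\le\lambda+h(\sigma),
\]
where the second term on the left is absent if $\sigma=1$. Replacing $\mathsf P_{Q_\cT}$ by $\widetilde{\mathsf P}_{Q_\cT}$ can only decrease the first divergence. Hence
\begin{align}\label{eq:kl}
\KL\big(\widetilde{\mathsf P}_{\Theta,Q_\cT}\,\big\|\,\mathsf P_\Theta\times\widetilde{\mathsf P}_{Q_\cT}\big)\le\kappa .
\end{align}

\textbf{Switching between demands:} Fix $J$, and let $\mathsf C$ be the distribution of the sequence in Lemma~\ref{lem:coupling}. Let the sequence have distribution $\mathsf C$ and let $Q\sim\widetilde{\mathsf P}_Q$ be independent of it. Under this product distribution, define
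\begin{align}
V_j=\E\,w_Q(S_j),\qquad c_j=\E\,\ell(S_j)=\sum_f\ell_f\min\{1,j\pi_f\}\le j\mu .
\end{align}
For $i\le J$, let $\E_i$ refer to a different experiment. First draw $(\Theta_i,Q)$ from $\widetilde{\mathsf P}$. Then draw the other demands from their conditional distribution under $\mathsf C$ given $\Theta_i$. We claim that, for all $i,j\le J$,
\begin{align}\label{eq:switch}
|\E_i\,w_Q(S_j)-V_j|\le j\Delta,\qquad|\E_i\,\ell(S_j)-c_j|\le j\Delta .
\end{align}

By \eqref{eq:kl} and the chain rule, the distribution of $(\Theta_1,\dots,\Theta_J,Q_\cT)$ in experiment $i$ has divergence at most $\kappa$ from $\mathsf C\times\widetilde{\mathsf P}_{Q_\cT}$. If $\kappa=0$, the claim follows at once. Otherwise, let $F_{q_\cT}$ be any family of regular functions, and let
\[
X=F_{Q_\cT}(S_j)-\bar F(Q_\cT),\qquad\text{where }\bar F(q_\cT)=\E_{\mathsf C}F_{q_\cT}(S_j).
\]
We use the inequality $\E_{\mathsf P_1}[Y]\le\KL(\mathsf P_1\|\mathsf P_2)+\ln\E_{\mathsf P_2}[e^Y]$ \cite[Chapter 4]{BLM}. Together with Lemma~\ref{lem:conc}, applied for each $q_\cT$, it gives
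\[
t\,\E_iX\le\kappa+t^2j^2\lmax\mu\qquad\text{for }|t|\le1/(j\lmax).
\]
The choices $t=\pm\sqrt{\kappa/B}/(j\lmax)$ make the right side equal to $2\kappa$, so $|\E_iX|\le j\Delta$. Taking $F_{q_\cT}(S)=H(A_\cT,W_S\mid Q_\cT=q_\cT)$ and averaging over $\cT$ gives the first part of \eqref{eq:switch}. Taking $F=\ell$ gives the second.

\textbf{The recursion:} Let $U_j=V_j-j\Delta-\bar\xi$. Average \eqref{eq:first} in experiment $1$, with $\theta=\Theta_1$. By \eqref{eq:switch}, this gives $\E[D\mid\cE]\ge U_1$. For $j<J$, average \eqref{eq:step} in experiment $j+1$, with $S=S_j$ and $\theta=\Theta_{j+1}$. By \eqref{eq:switch},
\[
V_j+j\Delta\ge(1-\rho)(c_j-j\Delta)+\rho U_{j+1},
\]
and therefore
\begin{align}
U_j\ge(1-\rho)c_j-3j\Delta-\bar\xi+\rho U_{j+1}.
\end{align}
Iterating, and using $V_J\ge0$, we find
\begin{align}
\E[D\mid\cE]\ge\sum_{j=1}^{J-1}\rho^{j-1}\big((1-\rho)c_j-3j\Delta-\bar\xi\big)-\rho^{J-1}(J\Delta+\bar\xi).
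\end{align}
The numbers $c_j$ do not depend on $J$, and $(1-\rho)\sum_{j\ge1}\rho^{j-1}c_j=\Phi$. Letting $J\to\infty$ gives
\begin{align}
\E[D\mid\cE]\ge\Phi-\frac{3\Delta}{(1-\rho)^2}-\frac{\bar\xi}{1-\rho},
\end{align}
which is \eqref{eq:conv}.

\section{Conclusion and Discussion}

We studied semantic PIR when many independent requests are served together in one round, with perfect privacy and vanishing outage. In this setting the priors reduce the download itself. A message with length $L$ and prior $p$ contributes about $L\psi(p)$ bits per request. The sum of these contributions is achievable and is within $1.5\%$ of the optimum for all parameters. It is exact precisely when every prior is the reciprocal of an integer or is at least $\frac12$, and it is asymptotically exact for all priors as $T/N\to1$. The lower bound is unchanged by sublinear leakage and has a strong converse.

The exact capacity for the remaining priors at fixed $N$ and $T$ is left open. Section~\ref{sec:strict} shows that the formula \eqref{eq:cap} is not the answer there. These priors correspond to the cases of multi-message PIR left open in \cite{BU}, where fewer than half of the messages are requested and their number does not divide the total. Our converse also uses independence across groups, and it does not say how much more can be saved when the requests are correlated.

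\end{document}
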